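# The Exponential Communication Cost of Byzantine-Robustness in Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning system should both communicate little and withstand Byzantine workers. Without attacks, a smooth and strongly convex problem can be solved with polynomially many bits, however different the local cost functions are. Under attacks, the known efficient methods need either a global bound on data heterogeneity or a Byzantine fraction $\alpha$ of order at most $1/\kappa$, where $\kappa$ is the condition number. We prove that this barrier is inherent, even when the solution is exactly identifiable. Suppose that $B$ of $W$ workers may be Byzantine, that the regular workers share a minimizer, and that any $W-2B$ of them have a strongly convex average. For $\alpha=B/W$ bounded away from $1/2$, the number of bits needed in dimension $p$ is, up to polynomial factors,
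$$\Big(1+\frac{\min\{\alpha\kappa,\,p,\,W\}}{B}\Big)^{\Theta(B)}.$$
For a constant Byzantine fraction this is $2^{\Theta(\min\{\kappa,p,W\})}$. The lower bound covers all randomized interactive protocols, with unlimited computation and a free downlink. The upper bound comes from an algorithm that trains on random committees and ranks the results by a trimmed mean. The algorithm also attains the optimal order of learning error when the regular workers have different minimizers.

## 1 Introduction

In federated learning, many workers train one model under the coordination of a master node, while their data stay local [1]. Two properties of such a system have been studied intensively: how much the workers must transmit, and how much damage dishonest workers can cause.

The usual way to reduce transmissions is to compress gradients [2]. Compressing gradient differences gives linear convergence on smooth and strongly convex problems, with no assumption that the local cost functions are similar [3, 4]. Without attacks, heterogeneous data are therefore no obstacle to efficient communication.

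Byzantine workers, which may send arbitrary messages, complicate the picture. The standard defense replaces the average of the messages by a robust statistic [5, 6]. Zhu and Ling [7] combined this defense with compression in their algorithm BROADCAST, and later work improved the guarantees [8, 9]. These results bound the variation of the local gradients *at every point*. If only the variation at the optimum is bounded, the known efficient methods require a Byzantine fraction $\alpha=O(1/\kappa)$ [10, 11, 12]. Yet the solution can remain identifiable far beyond this fraction. When the data are redundant, a master node that collects the entire cost functions recovers it exactly for any $\alpha<1/2$ [10].

In this paper, we ask whether a convex problem that can be solved robustly at all can also be solved robustly with little communication. The answer is no, and we determine the exponent of the cost. Our contributions are the following.

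- We prove an unconditional exponential lower bound on the communication of Byzantine-robust strongly convex learning (Theorem 1). It restricts neither the compressor, the aggregation rule, the local computation, nor the number of rounds.
- We show that exponential bounds persist under the bounded outer variation assumed in [7], and when every local cost function is strongly convex (Theorem 2).
- We give an algorithm, ROSTER (RandOm Subsets with Trimmed-mEan Ranking), with a matching exponent (Theorem 3). This determines the exponent up to a constant factor in every regime of $W$, $B$, $\kappa$ and $p$ with $\alpha$ bounded away from $1/2$ (Theorem 4).

### 1.1 Related Works

Gupta and Vaidya [10] showed that exact fault tolerance is possible if and only if any $W-2B$ regular workers have the same minimizers as all the regular workers together. Liu, Gupta and Vaidya [11] proved an approximate version. The general algorithms in both papers collect whole functions and enumerate subsets of workers. Their gradient methods need $\alpha=O(1/\kappa)$ or additional similarity between the workers.

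Known impossibility results are of a different kind from ours. The error floor of Karimireddy, He and Jaggi [13] and the breakdown point of Allouah et al. [12] come from problems that no amount of communication can distinguish. They say nothing about problems whose solution is identifiable. The oracle lower bounds of Shi et al. [14] are polynomial and concern methods built on robust aggregators.

The bit complexity of convex optimization without attacks was introduced by Tsitsiklis and Luo [15]; see also [16, 17, 18]. It is polynomial for the problems considered here. Set disjointness has been used to show that agnostic classification needs much more communication than realizable classification [19, 20]. We use the same source of hardness, but we must embed it in a well-conditioned convex problem with a redundantly determined solution. Hardt and Moitra [21] proved a conditional trade-off between robustness and running time for subspace recovery. To our knowledge, no superpolynomial communication lower bound was known for an identifiable Byzantine-robust convex problem.

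Our algorithm combines known ideas. Repeating a fit until a random sample avoids all outliers is the principle of RANSAC [22], which Haddock and Needell [23] applied to corrupted linear systems. The selection step follows the tournaments of Lugosi and Mendelson [24]. The analysis uses the stability of regularized risk minimization [25] and the sampling lemma of Clarkson and of Gärtner and Welzl [26, 27].

## 2 Problem Formulation

There are $W$ workers. A fixed unknown set of at most $B\ge1$ of them is Byzantine, and the others form the regular set $\mathcal R$. Each regular worker $\omega$ holds a function $f_\omega:\mathbb R^p\to\mathbb R$. For $\mathcal T\subseteq\mathcal R$, let $f_{\mathcal T}:=\frac1{|\mathcal T|}\sum_{\omega\in\mathcal T}f_\omega$. The goal is to approximate
$$x^*=\arg\min_x f_{\mathcal R}(x).$$
We write $\alpha:=B/W$ and fix $\nu\in(0,1/3]$ with $1-2\alpha\ge\nu$. All unspecified constants depend only on $\nu$.

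### 2.1 Protocols

At each step of a *protocol*, the master node either outputs a point $\hat x$ or requests one bit from a worker of its choice. Its decision depends on shared randomness and on the bits received so far. A regular worker answers with a prescribed function of its own $f_\omega$, the randomness, and all earlier bits. A Byzantine worker answers arbitrarily. The number of steps is finite. Computation is free, and so is the downlink, since every worker sees all that the master node knows.

**Definition 1 (Accuracy and cost).** A protocol has *accuracy* $\epsilon$ on a class of problems if $\|\hat x-x^*\|\le\epsilon$ with probability at least $2/3$, for every problem in the class and every attack. Its *cost* is the largest total number of bits that the regular workers send in any such execution.

### 2.2 Assumptions

**Assumption 1 (Convexity and Lipschitz continuous gradients).** For every $\omega\in\mathcal R$, the function $f_\omega$ is convex and $\nabla f_\omega$ is $L$-Lipschitz.

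**Assumption 2 (Redundant strong convexity).** For every $\mathcal T\subseteq\mathcal R$ with $|\mathcal T|=W-2B$, the function $f_{\mathcal T}$ is $\mu$-strongly convex.

**Assumption 3 (Bounded variation at the optimum).** We have $\|x^*\|\le1$ and $\frac1{|\mathcal R|}\sum_{\omega\in\mathcal R}\|\nabla f_\omega(x^*)\|^2\le\sigma_*^2$.

Let $\kappa:=L/\mu$. By averaging, Assumption 2 extends to all larger subsets of $\mathcal R$. If $\alpha\kappa\le1/8$, ordinary $\mu$-strong convexity of $f_{\mathcal R}$ already implies it with modulus $\mu/2$. For larger $\alpha$ and $\sigma_*=0$, it is a quantitative form of the identifiability condition of [10]. The bound $\|x^*\|\le1$ only fixes the scale.

Our results are stated in terms of
$$M:=\min\{\alpha\kappa,\,p,\,W\},\qquad \Lambda:=B\log_2\Big(1+\frac MB\Big).\tag{1}$$

## 3 Communication Cost of Byzantine-Robustness

We first recall why the problem is cheap without attacks, and then show that attacks make it exponentially expensive.

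### 3.1 Attacks-Free Baseline

Let $F$ be $\lambda$-strongly convex with $L'$-Lipschitz gradient, and let its minimizer $z$ lie in a known ball. Run gradient descent with step $1/L'$, projected on that ball, with gradient errors of norm at most $e$. The exact step is a $(1-\lambda/L')$-contraction, so
$$\|x^j-z\|\le(1-\lambda/L')^j\|x^0-z\|+e/\lambda.\tag{2}$$
Rounded gradients therefore suffice. If $\sigma_*=0$ and the regular set is known, accuracy $\epsilon$ costs $Wp\kappa$ bits up to logarithmic factors.

### 3.2 Lower Bound under Byzantine Attacks

The proofs for this section are in Appendix A.

**Theorem 1 (Exponential lower bound).** *There are constants $c,c_0>0$ such that the following holds whenever $\min\{B,M\}\ge c_0$. Every protocol with accuracy $1/2$ under Assumptions 1–3 with $\sigma_*=0$ has cost at least $2^{c\Lambda}$.*

The bound does not rely on barely sufficient redundancy. At $\alpha=0.49$, any regular set containing $2\%$ of the workers determines $x^*$, and the cost is still $2^{\Omega(\min\{\kappa,p,W\})}$. The attack is also simple. The Byzantine workers follow the protocol, within its bit budget, on other smooth convex functions.

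In the hard problem, $x^*$ is one word of an exponentially large code in $\{0,1\}^n$. The workers are divided into a constant number of groups. Each group has a private list of codewords and asks that $x$ lie in the convex hull of its list. In addition, each worker asks that one coordinate of $x$ be nonpositive. The lists have exactly one word in common, and the Byzantine workers are those whose coordinate lies in its support.

Finding the common word is the set disjointness problem. The work lies in showing that the resulting convex problem is well conditioned. Two hulls come close only near the segment from $x^*$ to the center of the code. Along that segment, many regular coordinate constraints are violated. We then convert these violations into curvature in every direction.

### 3.3 Impact of Stronger Assumptions

**Theorem 2 (Lower bounds under stronger assumptions).** *There are constants $c,c_0>0$ such that, in each setting below, every protocol has cost at least $2^{cm}$ provided that $m\ge c_0$.*

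*(a) Assumptions 1–3 hold with $\sigma_*=0$, and $\frac1{|\mathcal R|}\sum_{\omega\in\mathcal R}\|\nabla f_\omega(x)-\nabla f_{\mathcal R}(x)\|^2\le\sigma^2$ for all $x$. The accuracy is $\epsilon\le1/2$, and*
$$m=\min\{\alpha\kappa,\ B,\ p,\ \alpha\sigma^2/(\mu\epsilon)^2\}.$$

*(b) Assumption 1 holds, every regular $f_\omega$ is $\mu$-strongly convex, and $\|x^*\|\le1$. For some $\delta\le1/2$ and all $\mathcal T\subseteq\mathcal R$ with $|\mathcal T|\ge W-2B$, the minimizer of $f_{\mathcal T}$ is within $\delta$ of $x^*$. The accuracy is $1/4$, and $m=\min\{\delta\alpha\kappa,B,p\}$.*

Part (a) adds the outer variation bound of [7]. The asymptotic error of BROADCAST is proportional to $\sigma/\mu$, and one might hope to remove it when the regular workers share a minimizer. When $\alpha\kappa$, $B$ and $p$ are large, part (a) shows that a budget of $C$ bits improves on $\sqrt\alpha\,\sigma/\mu$ by a factor of at most $O(\sqrt{\log C})$.

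Part (b) covers regularized losses. There, unlimited communication gives error $O(\delta)$ [11], while even error $1/4$ is exponentially expensive.

## 4 ROSTER: Matching the Lower Bound

### 4.1 Random Committees and Trimmed-Mean Ranking

The algorithm works in stages. A stage starts from a point $y$ with $\|y-x^*\|\le r$ and halves this radius. Set
$$\theta:=\frac\nu{5000},\qquad\lambda:=\theta\mu,\qquad t:=\frac{16}{\theta^2}\Big(\frac\kappa W+\frac1B\Big),\qquad q:=1-\frac1{(1+t)^2}.\tag{3}$$
A *committee* $\mathcal G$ contains each worker independently with probability $q$. With no defense against attacks, it approximately minimizes
$$F_{\mathcal G}(x):=\frac1{qW}\sum_{\omega\in\mathcal G}f_\omega(x)+\frac\lambda2\|x-y\|^2.\tag{4}$$
A committee has no Byzantine member with probability at least $(1+t)^{-2B}$. Among sufficiently many candidates $z_1,\dots,z_N$, one is therefore likely to be good.

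To select a candidate, each worker reports numbers $\phi_{\omega,a}$ approximating $f_\omega(z_a)-f_\omega(y)$. Let $\Delta(a,a')$ be the mean of the $W$ differences $\phi_{\omega,a'}-\phi_{\omega,a}$ after the $B$ largest and the $B$ smallest are deleted. We call $z_a$ a *winner* if $\Delta(a,a')>0$ for every $a'$ with $\|z_{a'}-z_a\|>3r/8$.

### 4.2 ROSTER Algorithm Outline

**Algorithm 1: ROSTER**

**Input:** accuracy $\epsilon\in(0,1/2]$.

**Initialize:** $y=0$, $r=1$, $T=\lceil\log_2(1/\epsilon)\rceil$, $N=\lceil2(1+t)^{2B}\ln(3T)\rceil$.

Repeat $T$ times:

1. **Master node:** Draw $N$ independent committees.
2. **Master node and committee $a$, for each $a$:** Run the method of (2) on (4), over the ball of radius $2r$ around $y$. Call the result $z_a$.
3. **Worker $\omega$:** For each $a$, send $\phi_{\omega,a}$ with rounding error at most $\theta\mu r^2$.
4. **Master node:** Replace $y$ by a winner, if there is one. Halve $r$.

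**Output:** $y$.

Message lengths and iteration counts are fixed in advance. A value outside the permitted range is replaced by zero.

Two variants handle the other terms in (1). The *exhaustive variant* takes $q=1$ and uses every set of at least $W-B$ workers as a committee. The *low-dimensional variant*, for $\sigma_*=0$, takes $t=2p/B$. Its committees project $y$ onto the intersection of their sets
$$P_\omega:=\{x:f_\omega(x)-\min f_\omega\le\theta\mu r^2/\kappa\}.\tag{5}$$

### 4.3 Theoretical Analysis

**Theorem 3 (Accuracy and cost of ROSTER).** *Let Assumptions 1–3 hold, and let $\epsilon\in(0,1/2]$ satisfy*
$$\epsilon\ge\frac{200\sqrt\alpha\,\sigma_*}{\nu\mu}.\tag{6}$$
*Then ROSTER and its exhaustive variant have accuracy $\epsilon$. Up to a factor polynomial in $W$, $p$, $\kappa$ and $\log(1/\epsilon)$, their costs are $(1+\kappa/W)^{O(B)}$ and $(1+W/B)^{O(B)}$, respectively. If $\sigma_*=0$, the low-dimensional variant has accuracy $\epsilon$ and cost $(1+p/B)^{O(B)}$, up to such a factor.*

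The proof is in Appendix B. The order $\sqrt\alpha\,\sigma_*/\mu$ in (6) is optimal even with unlimited communication, by the quadratic example of [13].

Choosing the cheapest variant and applying Theorem 1 gives our main result. The cases excluded from Theorem 1 have $\Lambda=O(\log W)$, and there the lower bound below is trivial.

**Theorem 4 (Communication complexity of Byzantine-robust learning).** *Let $\mathsf C$ be the least cost of accuracy $\epsilon\le1/2$ under Assumptions 1–3 with $\sigma_*=0$. Then*
$$\Omega(\Lambda)-O(\log W)\ \le\ \log_2\mathsf C\ \le\ O(\Lambda)+O\big(\log(Wp\kappa\log(1/\epsilon))\big).$$

In particular, if $\kappa\le W$ and $p\ge B$, then $\Lambda=\Theta(\alpha\kappa)$. At fixed accuracy, polynomial communication is then possible if and only if $\alpha=O(\log(Wp)/\kappa)$. The tolerance $\alpha=O(1/\kappa)$ of existing gradient methods can thus be improved by a logarithmic factor and no more.

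## 5 Conclusions

Not knowing which workers are regular raises the communication cost of smooth and strongly convex learning from polynomial to exponential, even when the solution is exactly identifiable. We determined the exponent up to a constant factor. Once $\Lambda$ is more than logarithmic, further assumptions on the data are necessary for efficient robust learning.

We did not optimize the constants or the polynomial factors, and ROSTER is meant to establish tightness rather than to be used in practice. The hard functions have exponentially long descriptions, as they must, since a worker can always transmit its description. The cost of robustness for special losses, such as least squares, remains open. So does the exponent for $\sigma_*>0$ when $p$ is much smaller than $\min\{\alpha\kappa,W\}$.

## Appendix A: Analysis of the Lower Bounds

We use one result from communication complexity.

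**Lemma 1 (Set disjointness [28]).** *Let $k\ge2$ be a constant. Suppose that $k$ players hold subsets of a finite set $\mathcal C$. The subsets are promised to be either pairwise disjoint, or pairwise disjoint apart from one element common to all. Deciding which case holds with probability $2/3$ requires $\Omega(|\mathcal C|/k^2)$ bits on a shared blackboard.*

### A.1 Construction

Set $k:=\lceil4/\nu\rceil$ and $\rho:=10^{-4}\nu^2$. Take integers $Q$ and $b$ with
$$3\le Q\le\max\{3,W/B\},\qquad1\le b\le\nu B/(3k),\tag{7}$$
and put $n:=Qb$ and $\Gamma:=Q/\rho$.

In this appendix, $\mathbb R^n$ carries the inner product $\langle x,y\rangle=\frac1b\sum_ix_iy_i$. Norms, gradients and Hessians refer to it. The space is isometric to the standard one, and the functional $x\mapsto x_i$ has norm $\sqrt b$.

Split the coordinates into $b$ blocks of size $Q$. A *word* is a vector in $\{0,1\}^n$ with exactly one $1$ in each block, so it has norm $1$. Let $\mathbf 1$ be the all-ones vector and put $\tilde v:=v-\mathbf 1/Q$. For words $u,v$ we have $\langle\tilde u,\tilde v\rangle=\langle u,v\rangle-1/Q$. In particular, $\|\tilde v\|^2\in[2/3,1]$.

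**Lemma 2 (The code).** *There is a set $\mathcal C$ of $\lfloor Q^{\rho^3b/2}\rfloor$ words with $|\langle\tilde u,\tilde v\rangle|\le\rho$ for all distinct $u,v\in\mathcal C$. Consequently, $1<\|u-v\|\le\sqrt2$.*

*Proof.* For two independent uniform words, $b\langle u,v\rangle$ is binomial with parameters $b$ and $1/Q$. If $Q\le4^{1/\rho}$, Hoeffding's inequality bounds the failure probability of the pair by $2e^{-2\rho^2b}\le2Q^{-\rho^3b}$. If $Q>4^{1/\rho}$, then $1/Q<\rho$, and failure requires agreement in at least $\rho b$ blocks. This has probability at most $2^bQ^{-\rho b}\le Q^{-\rho b/2}$. A union bound over all pairs gives the code. The distance bounds follow from $\|u-v\|^2=2-2\langle u,v\rangle$. ∎

**Workers.** Let $W_0:=\min\{W,QB\}$. By (7),
$$W_0\ge2QB/3,\qquad W_0-2B\ge\nu W_0,\qquad nk\le\nu W_0/2.$$
Assign $\ell:=\lfloor W_0/(nk)\rfloor$ workers to each *type* $(i,j)$, where $1\le i\le n$ and $1\le j\le k$. We call $i$ the worker's coordinate and $j$ its group. These $A:=nk\ell$ workers are *active*, and the others are *idle*. Since $W_0-nk\le A\le W_0$,
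$$QB/3\le A\le QB,\qquad A-2B\ge\nu A/2.\tag{8}$$

**Cost functions.** Group $j$ holds a nonempty list $\mathcal S_j\subseteq\mathcal C$ with convex hull $K_j$. Let $\chi(s):=s\max\{1-2s,0\}^2$. Let $H$ be the function with $H(0)=0$ and $H'(s)=\min\{\max\{s,0\},1\}$. For a worker $\omega$ of type $(i,j)$, put $\mathcal S_\omega:=\{v\in\mathcal S_j:v_i=0\}$ and
$$\psi_\omega(x):=\|x\|^2-1+\frac18\sum_{v\in\mathcal S_\omega}\chi(\|x-v\|),$$
$$g_\omega(x):=3\Gamma x_i+\psi_\omega(x),\qquad h_\omega(x):=3\Gamma\operatorname{dist}(x,K_j)+\psi_\omega(x),$$
$$f_\omega:=H\circ g_\omega+H\circ h_\omega.$$
An idle worker holds $f_\omega(x):=2H(\|x\|^2-1)$.

### A.2 Smoothness and Strong Convexity

**Lemma 3 (Smoothness).** *Every $f_\omega$ is convex and nonnegative, and its gradient is $L_0$-Lipschitz with $L_0=O(Q^2b)$.*

*Proof.* The idle function is convex with Hessian of norm at most $20$. Consider an active worker.

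On $(0,1/2)$ we have $|\chi'|\le1$, $\chi''\in[-8,4]$ and $\chi'(s)/s\in[1/s-8,1/s]$. The balls of radius $1/2$ around the codewords are disjoint. Hence, if $s=\|x-v\|\in(0,1/2)$ for some $v\in\mathcal S_\omega$, then
$$I+\frac1{8s}\Pi\ \preceq\ \nabla^2\psi_\omega(x)\ \preceq\ \Big(3+\frac1{8s}\Big)I,\tag{9}$$
where $\Pi$ is the orthogonal projection onto $(x-v)^\perp$. Outside these balls the Hessian is $2I$. Thus $\psi_\omega$ is strongly convex, and $\|\nabla\psi_\omega(x)\|\le2\|x\|+1$. It vanishes on $\mathcal C$, so it is negative on $K_j\setminus\mathcal C$.

Since $H$ is convex, nondecreasing and nonnegative, $f_\omega$ is convex and nonnegative. The function $H\circ h_\omega$ vanishes near each point of $K_j\setminus\mathcal C$, so $\nabla f_\omega$ is locally Lipschitz outside the finite set $\mathcal S_j$. The gradient is also continuous on $\mathcal S_j$, because $g_\omega=0$ on $\mathcal S_\omega$, $h_\omega=0$ on $\mathcal S_j$, and $H'(0)=0$. It therefore suffices to bound, almost everywhere on $\{u>0\}$ and for $u\in\{g_\omega,h_\omega\}$, the matrix
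$$\nabla^2(H\circ u)=H''(u)\,\nabla u\otimes\nabla u+H'(u)\,\nabla^2u.\tag{10}$$

The first term is nonzero only where $u\le1$. The quadratic $g^0(x):=3\Gamma x_i+\|x\|^2-1$ satisfies $g^0\le g_\omega$ and $\|\nabla g^0\|^2=9\Gamma^2b+4(g^0+1)$. Also $\|\nabla g_\omega-\nabla g^0\|\le1/8$. So $g_\omega\le1$ implies $\|\nabla g_\omega\|^2=O(\Gamma^2b)$. Similarly, $h_\omega\le1$ implies $\|x\|^2\le2$, and hence $\|\nabla h_\omega\|\le3\Gamma+4$.

For the second term, at distance $s<1/2$ from $\mathcal S_\omega$ we have $g_\omega\le(3\Gamma\sqrt b+4)s$. By (9), $H'(g_\omega)\|\nabla^2g_\omega\|=O(\Gamma\sqrt b)$.

Now let $s'=\operatorname{dist}(x,K_j)>0$. The distance to a convex set has Hessian of norm at most $1/s'$. Since $\mathcal S_\omega\subseteq K_j$, it follows that $\|\nabla^2h_\omega\|\le3+(3\Gamma+1)/s'$. Since $\psi_\omega\le0$ on $K_j$, we also have $H'(h_\omega)\le\min\{1,(3\Gamma+5)s'\}$. The product is $O(\Gamma^2)$. ∎

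For the rest of this subsection, suppose that the lists share a word $v^*$ and are otherwise disjoint. Declare a worker of type $(i,j)$ Byzantine if $v^*_i=1$. By (8), there are $A/Q\le B$ such workers. Every regular active worker has $v^*\in\mathcal S_\omega$ and $g_\omega(v^*)=h_\omega(v^*)=0$. The idle function also vanishes at $v^*$. Thus $v^*$ minimizes every regular cost function.

Fix $\mathcal T\subseteq\mathcal R$ with $|\mathcal T|=W-2B$. Let $w_i$ be the fraction of the $k\ell$ workers with coordinate $i$ that belong to $\mathcal T$. Then $\sum_i(1-w_i)\le2Bn/A$, so (8) gives
$$\|\mathbf 1-w\|^2\le6,\qquad\langle\mathbf 1-w,\mathbf 1/Q\rangle\le1-\nu/2.\tag{11}$$

**Lemma 4 (Every other point violates many constraints).** *Let $j\ne j'$ and $r:=\|x-v^*\|>0$. If $x$ is within $r/\Gamma$ of both $K_j$ and $K_{j'}$, then*
$$\sum_{i:\ x_i\ge r/\Gamma}w_i\ \ge\ \frac{\nu b}{16}.$$

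*Proof.* Let $y$ and $y'$ be the projections of $x$ onto $K_j$ and $K_{j'}$. Write
$$y=v^*+\tau(\bar y-v^*),\qquad\bar y=\sum_{v\in\mathcal S_j\setminus\{v^*\}}\pi_vv,$$
where $\tau\in(0,1]$ and $\pi$ is a probability vector. Define $\tau'$ and $\bar y'$ in the same way.

We have $\|\bar y-v^*\|\le\sqrt2$ and $\|\bar y-v^*\|\ge\langle v^*,v^*-\bar y\rangle\ge2/3-\rho$. Since $\|y-v^*\|\in[0.9r,1.1r]$, it follows that $\tau\in[r/2,2r]$. The same holds for $\tau'$.

A word $v\in\mathcal S_j\setminus\{v^*\}$ does not belong to $\mathcal S_{j'}$. By Lemma 2,
$$\rho r\ge\|y-y'\|\ge\langle\tilde v,y-y'\rangle\ge\tau\Big(\frac23\pi_v-2\rho\Big)-2\rho\tau'\ge\frac{r\pi_v}3-8\rho r.$$
Hence every $\pi_v$ is at most $27\rho$, and
$$\|\bar y-\mathbf 1/Q\|^2=\Big\|\sum_v\pi_v\tilde v\Big\|^2\le\max_v\pi_v+\rho\le28\rho.$$
Using $\langle\mathbf 1,\bar y\rangle=1$ and (11), we obtain
$$\langle w,\bar y\rangle=1-\langle\mathbf 1-w,\bar y\rangle\ge\nu/2-\sqrt{168\rho}\ge\nu/4.$$

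Coordinates with $\bar y_i<\nu/(8Q)$ contribute at most $\nu/8$ to this inner product. Since $\bar y_i\le1$, the remaining coordinates have total $w$-weight at least $\nu b/8$. On each of them, $y_i\ge\tau\bar y_i\ge\nu r/(16Q)$.

Finally, $\|x-y\|\le\rho r/Q$. So at most $b(32\rho/\nu)^2\le\nu b/16$ coordinates have $|x_i-y_i|>\nu r/(32Q)$. Removing them leaves weight at least $\nu b/16$ on coordinates with $x_i\ge\nu r/(32Q)\ge r/\Gamma$. ∎

**Lemma 5 (Redundant strong convexity).** *The function $f_{\mathcal T}$ is $\mu_0$-strongly convex, where $\mu_0:=\nu\alpha/(96k\Gamma^5)$.*

*Proof.* By Lemma 3, it suffices to bound the Hessian from below at almost every $x$. Let $r:=\|x-v^*\|>0$ and $e:=(x-v^*)/r$. Fix a unit vector $d=ae+d^\perp$ with $d^\perp\perp e$.

Call an active worker $\omega\in\mathcal T$ *useful* if some $u\in\{g_\omega,h_\omega\}$ satisfies both of the following:

- $u(x)\ge r$;
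- if $r<1/2$, then $|\langle\nabla u(x),d^\perp\rangle|\le4\Gamma^2\|d^\perp\|$.

*Step 1: At least $\nu B/(96k)$ workers are useful.* We use two facts: $\psi_\omega(x)\ge\|x\|^2-1\ge-2r$, and $\|\nabla\psi_\omega(x)\|\le4$ when $r<1/2$.

By (8), $\mathcal T$ contains at least $\nu A/2$ active workers. Each group has $A/k\le\nu A/4$ workers. Hence two groups $j\ne j'$ each have at least $\nu A/(4k)\ge\nu B/(4k)$ members in $\mathcal T$. If $x$ is farther than $r/\Gamma$ from $K_j$ or from $K_{j'}$, those members of the corresponding group are useful with $u=h_\omega$.

Otherwise Lemma 4 applies. At most $b/\Gamma^2\le\nu b/32$ coordinates have $|d^\perp_i|>\Gamma\|d^\perp\|$. So coordinates of total $w$-weight at least $\nu b/32$ satisfy both $x_i\ge r/\Gamma$ and $|d_i^\perp|\le\Gamma\|d^\perp\|$. Their workers in $\mathcal T$ are useful with $u=g_\omega$. There are at least $k\ell\nu b/32=\nu A/(32Q)\ge\nu B/96$ of them.

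*Step 2: A useful worker has $\langle d,\nabla^2f_\omega(x)d\rangle\ge\Gamma^{-5}$.* Note that $\nabla^2u\succeq\nabla^2\psi_\omega\succeq I$. If $u(x)\ge1/2$, then (10) gives the lower bound $1/2$.

Otherwise $r\le u(x)<1/2$, so $H''(u)=1$ and $H'(u)\ge r$. Applying (9) with $v=v^*$ in (10) gives
$$\langle d,\nabla^2f_\omega(x)d\rangle\ge\langle\nabla u(x),d\rangle^2+\|d^\perp\|^2/8.$$
If $\|d^\perp\|\ge1/(16\Gamma^2)$, the second term is at least $1/(2048\Gamma^4)\ge\Gamma^{-5}$. If not, then $|a|\ge3/4$ and $|\langle\nabla u(x),d^\perp\rangle|\le1/4$. Convexity and $u(v^*)=0$ give $\langle\nabla u(x),e\rangle\ge u(x)/r\ge1$. The first term is then at least $1/4$.

All other workers in $\mathcal T$ have convex cost functions, and $|\mathcal T|\le W$. Averaging proves the lemma. ∎

### A.3 Reduction from Set Disjointness

**Lemma 6 (Cost of finding the common word).** *Suppose that a protocol has cost $C$ on the problems of Section A.2, and that its output is within $1/2$ of $v^*$ with probability at least $2/3$. If $b$ exceeds a sufficiently large constant, then $C\ge Q^{\rho^3b/4}$.*

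*Proof.* Take an instance $\mathcal S_1,\dots,\mathcal S_k$ of Lemma 1. The players first check, with $k$ bits, that no set is empty.

Player $j$ simulates the workers of group $j$, whose functions depend only on $\mathcal S_j$. The master node and the idle workers have no private input, so all players simulate them. The first $C$ bits sent by each type are written on the blackboard. Any further bit from that type is taken to be $0$ and is not written.

At the end, each player announces whether the codeword nearest to $\hat x$ lies in its set. The players answer "intersecting" if all say yes. In total, they write at most $nkC+2k$ bits.

If the sets are disjoint, the answer is always correct. If they share $v^*$, consider the execution in which only the Byzantine types are truncated after $C$ bits. This is a valid attack, so no regular type sends more than $C$ bits. Hence this execution coincides with the simulation. With probability at least $2/3$, we have $\|\hat x-v^*\|\le1/2$, and then the nearest codeword is $v^*$ by Lemma 2.

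Lemma 1 now gives $Qbk\,C+2k=\Omega(Q^{\rho^3b/2}/k^2)$, which implies the claim for large $b$. ∎

*Proof of Theorem 1.* For a small constant $c_1>0$, choose
$$b:=\lfloor c_1\min\{B,M\}\rfloor,\qquad Q:=\max\{3,\lfloor(M/B)^{1/7}\rfloor\}.$$
Then (7) holds and $Q^7b\le3^7c_1M$. For $c_1$ small enough, this gives $n\le p$ and
$$L_0/\mu_0=O(Q^7b/\alpha)\le\kappa.$$

Add $\frac{\mu_0}2\|x'\|^2$ to every cost function, where $x'$ collects the other $p-n$ coordinates. Then multiply all functions by $\mu/\mu_0$. By Lemmas 3 and 5, Assumptions 1–3 hold with $x^*=(v^*,0)$ and $\sigma_*=0$.

For $c_0$ large enough, Lemma 6 shows that the cost is $2^{\Omega(b\log Q)}$. If $M\le B$, then $b=\Omega(M)$ and $\Lambda\le M\log_2e$. If $M>B$, then $b=\Omega(B)$ and $\log Q=\Omega(\log(1+M/B))$. In both cases, $b\log Q=\Omega(\Lambda)$. ∎

*Proof of Theorem 2.* Take $Q=3$ and $b=\lfloor c_1m\rfloor$, and add the extra coordinates as above. Then $L_0=O(b)$ and $\mu_0=\Theta(\alpha)$.

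(a) The gradient of an active function differs from that of the idle function by $O(\sqrt b)$ everywhere. Indeed, both gradients are $O(\sqrt b)$ on any ball of radius $O(\sqrt b)$ around the origin of $\mathbb R^n$. Outside a large enough such ball, all arguments of $H$ exceed $1$, and the terms $4x$ cancel.

By (8), at most a $6\alpha$ fraction of the regular workers is active. The outer variation is therefore $O(\alpha b)$. Replace each $f_\omega(x)$ by $\frac\mu{\mu_0}(2\epsilon)^2f_\omega(x/(2\epsilon))$. The minimizer becomes $2\epsilon v^*$. For small $c_1$, the condition number is at most $\kappa$, and the outer variation is $O(\mu^2\epsilon^2b/\alpha)\le\sigma^2$. Accuracy $\epsilon$ locates $v^*$ within $1/2$, so Lemma 6 applies.

(b) Add $\frac{\delta\mu_0}4\|x\|^2$ to every function. Each function is now strongly convex with condition number $O(b/(\delta\alpha))\le\kappa$, and we rescale its modulus to $\mu$.

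Before rescaling, every $f_{\mathcal T}$ with $|\mathcal T|\ge W-2B$ is $\mu_0$-strongly convex and has gradient of norm $\delta\mu_0/2$ at $v^*$. Its minimizer is thus within $\delta/2$ of $v^*$, and hence within $\delta$ of $x^*$. Regularization does not increase the norm of the minimizer, so $\|x^*\|\le1$. Accuracy $1/4$ locates $v^*$ within $1/2$, and the argument of Lemma 6 applies unchanged. ∎

## Appendix B: Analysis of ROSTER

We return to the standard Euclidean norm. Consider a stage with $\|y-x^*\|\le r$. Every stage has $r\ge\epsilon$, so (6) gives
$$\sqrt\alpha\,\sigma_*\le\nu\mu r/200.\tag{12}$$
For $\omega\in\mathcal R$, define
$$D_\omega(x):=f_\omega(x)-f_\omega(x^*)-\langle\nabla f_\omega(x^*),x-x^*\rangle\ge0,$$
and let
$$\Phi(x):=\frac1W\sum_{\omega\in\mathcal R}D_\omega(x)=\frac1W\sum_{\omega\in\mathcal R}\big(f_\omega(x)-f_\omega(x^*)\big).$$
For $\mathcal T\subseteq\mathcal R$ with $|\mathcal T|=W-2B$, let $D_{\mathcal T}$ be the average of $D_\omega$ over $\mathcal T$. Assumption 2 and $|\mathcal T|\ge\nu W$ give
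$$\frac\mu2\|x-x^*\|^2\le D_{\mathcal T}(x)\le\frac{\Phi(x)}\nu.\tag{13}$$

The first lemma shows that one good candidate suffices.

**Lemma 7 (Trimmed-mean ranking).** *If some candidate satisfies $\Phi(z_a)\le9\theta\mu r^2$, then a winner exists, and every winner is within $r/2$ of $x^*$.*

*Proof.* By (13), $D_{\mathcal T}(z_a)\le\mu r^2/512$ for every such $\mathcal T$, and $\|z_a-x^*\|\le r/16$. Let $\|z_{a'}-z_a\|>3r/8$. Then $\|z_{a'}-x^*\|\ge5r/16$, so $D_{\mathcal T}(z_{a'})\ge25\mu r^2/512$.

The regular gradients at $x^*$ sum to zero, and $|\mathcal R\setminus\mathcal T|\le2B$. By the Cauchy–Schwarz inequality and (12),
$$\|\nabla f_{\mathcal T}(x^*)\|\le\sqrt{2\alpha}\,\sigma_*/\nu\le\sqrt2\,\mu r/200.$$
Since $\|z_{a'}-z_a\|\le4r$,
$$f_{\mathcal T}(z_{a'})-f_{\mathcal T}(z_a)=D_{\mathcal T}(z_{a'})-D_{\mathcal T}(z_a)+\langle\nabla f_{\mathcal T}(x^*),z_{a'}-z_a\rangle\ge\frac{25-1-15}{512}\mu r^2.$$
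This exceeds the total rounding error $2\theta\mu r^2$. So the reported differences have a positive average over every such $\mathcal T$.

The $(j+B)$-th smallest of all reported differences is at least the $j$-th smallest regular one. Thus $\Delta(a,a')$ is at least the average of the $W-2B$ smallest regular differences, which is positive. Hence $z_a$ is a winner.

Since $\Delta(a',a)=-\Delta(a,a')$, every winner is within $3r/8$ of $z_a$, and so within $7r/16$ of $x^*$. ∎

The next two lemmas analyze a committee conditioned on having no Byzantine member. The membership indicators $\xi_\omega$, $\omega\in\mathcal R$, are then independent with mean $q$. Let $z$ be the committee's exact solution. Let $z_\omega^0$ and $z_\omega^1$ be the solutions when $\xi_\omega$ is reset to $0$ and to $1$. Both are independent of $\xi_\omega$.

**Lemma 8 (A regular committee).** *With the parameters (3), the minimizer $z$ of (4) satisfies $E\,\Phi(z)\le2\theta\mu r^2$.*

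*Proof.* Put $\eta:=1/(qW\lambda)$ and $\beta:=(1-q)\eta(1+L\eta)$. Since $q\ge t/(1+t)$ and $tW\lambda\ge L$, we have $\eta\le(1+t)/(tW\lambda)$ and $1+L\eta\le2(1+t)$. Therefore
$$\beta\le\frac2{tW\lambda}=\frac\theta{8(L+\mu/\alpha)}.\tag{14}$$

Strong convexity of $F_{\mathcal G}$ gives $F_{\mathcal G}(z)+\frac\lambda2\|z-x^*\|^2\le F_{\mathcal G}(x^*)$. Hence
$$\frac1{qW}\sum_\omega\xi_\omega\big(f_\omega(z)-f_\omega(x^*)\big)+\frac\lambda2\|z-x^*\|^2\le\frac{\lambda r^2}2.\tag{15}$$
Taking expectations yields
$$\frac1W\sum_\omega E\big[f_\omega(z^1_\omega)-f_\omega(x^*)\big]\le\frac{\lambda r^2}2.\tag{16}$$

The vector $G:=\frac1{qW}\sum_\omega\xi_\omega\nabla f_\omega(x^*)$ has mean zero, and $E\|G\|^2\le\frac{1-q}{qW}\sigma_*^2\le\lambda\beta\sigma_*^2$. Moreover,
$$\langle G,z-x^*\rangle+\frac\lambda2\|z-x^*\|^2\ge-\frac{\|G\|^2}{2\lambda}.$$
So (15) also yields
$$\frac1W\sum_\omega E\,D_\omega(z^1_\omega)\le\frac{\lambda r^2+\beta\sigma_*^2}2.\tag{17}$$

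At $z_\omega^1$, the objective without worker $\omega$ has gradient $-\nabla f_\omega(z^1_\omega)/(qW)$. Thus $\|z^0_\omega-z^1_\omega\|\le\eta\|\nabla f_\omega(z^1_\omega)\|$, and smoothness gives
$$f_\omega(z^0_\omega)-f_\omega(z^1_\omega)\le\eta(1+L\eta)\|\nabla f_\omega(z^1_\omega)\|^2.$$
Since $Ef_\omega(z)=qEf_\omega(z^1_\omega)+(1-q)Ef_\omega(z_\omega^0)$, we obtain
$$Ef_\omega(z)\le Ef_\omega(z^1_\omega)+\beta E\|\nabla f_\omega(z^1_\omega)\|^2.$$

Assumption 1 implies $\|\nabla f_\omega(x)\|^2\le4LD_\omega(x)+2\|\nabla f_\omega(x^*)\|^2$. Summing over $\omega$ and using (16), (17) and $4L\beta\le1/2$,
$$E\,\Phi(z)\le\frac{\lambda r^2}2+\frac{\lambda r^2+\beta\sigma_*^2}4+2\beta\sigma_*^2.$$
By (12) and (14), $\beta\sigma_*^2\le\theta\mu r^2/8$. The claim follows because $\lambda=\theta\mu$. ∎

**Lemma 9 (A regular committee in low dimension).** *Let $\sigma_*=0$ and $t=2p/B$. With probability at least $1/2$, the projection $z$ of $y$ onto $\bigcap_{\omega\in\mathcal G}P_\omega$ satisfies $\Phi(z)\le\theta\mu r^2$.*

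*Proof.* We first show that at most $p$ members of the committee have $z_\omega^0\ne z_\omega^1$. This is clear if $z=y$. Otherwise, the open ball around $y$ of radius $\|z-y\|$ and the sets $P_\omega$, $\omega\in\mathcal G$, have empty intersection. By Helly's theorem, so do at most $p+1$ of them. The ball is among these, since every $P_\omega$ contains $x^*$. Thus at most $p$ members already give the projection $z$, and removing any other member does not change it.

A regular worker has $z\notin P_\omega$ exactly when $\xi_\omega=0$ and $z^0_\omega\ne z^1_\omega$. The expected number of such workers is
$$\frac{1-q}q\sum_\omega\Pr\big(\xi_\omega=1,\ z^0_\omega\ne z^1_\omega\big)\le\frac{(1-q)p}q\le\frac pt=\frac B2.$$
With probability at least $1/2$, there are at most $B$ of them. In that case, $W-2B$ regular workers have $D_\omega(z)\le\theta\mu r^2/\kappa$. By (13), $\|z-x^*\|^2\le2\theta r^2/\kappa$. Hence $\Phi(z)\le\frac L2\|z-x^*\|^2\le\theta\mu r^2$. ∎

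*Proof of Theorem 3.* Call a committee *successful* if it has no Byzantine member and its exact solution satisfies $\Phi(z)\le4\theta\mu r^2$.

*A successful committee exists.* By Lemma 8 and Markov's inequality, or by Lemma 9, a random committee is successful with probability at least $\frac12(1+t)^{-2B}$. So a stage has no successful committee with probability at most $1/(3T)$. In the exhaustive variant, the committee $\mathcal R$ is successful by (15).

*Its solution can be computed cheaply.* For a successful committee, (13) gives $\|z-x^*\|\le r$, so $z$ lies in the ball used in Step 2. It suffices to compute $\hat z$ with $\|\hat z-z\|^2\le\theta r^2/\kappa$. Indeed, $\Phi$ is nonnegative with $L$-Lipschitz gradient, so
$$\Phi(\hat z)\le2\Phi(z)+L\|\hat z-z\|^2\le9\theta\mu r^2.$$

The objective (4) has condition number at most $1+\kappa/(q\theta)$, which is polynomial in $W$ and $\kappa$. On the ball, every regular gradient has norm at most $\sqrt W\sigma_*+3Lr\le4WLr$. By (2), polynomially many iterations with $O(\log(Wp\kappa))$ bits per coordinate give $\hat z$. The same gradient bound shows that each $\phi_{\omega,a}$ takes $O(\log(W\kappa))$ bits.

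In the low-dimensional variant, apply (2) to
$$\sum_{\omega\in\mathcal G}\operatorname{dist}(x,P_\omega)^2+\zeta^2\|x-y\|^2$$
for a small $\zeta>0$. By comparison with $z$, its minimizer $x'$ satisfies $\|x'-y\|\le\|z-y\|\le r$ and $\operatorname{dist}(x',P_\omega)\le\zeta r$ for all $\omega\in\mathcal G$.

Each $P_\omega$ contains the ball of radius $\varrho r$ around $x^*$, where $\varrho:=\sqrt{2\theta}/\kappa$. By convexity, the point $x'':=x'+\frac\zeta{\zeta+\varrho}(x^*-x')$ lies in all these sets. It satisfies $\|x''-x'\|\le e:=2r\zeta/\varrho$. Since $z$ is the projection of $y$,
$$\|x''-z\|^2\le\|x''-y\|^2-\|z-y\|^2\le2re+e^2.$$
A value of $\zeta$ that is inverse polynomial in $\kappa$ therefore gives the required $\hat z$, again at polynomial cost.

*Accuracy and cost.* By Lemma 7, every stage with a successful committee halves the radius. A union bound over the $T$ stages gives accuracy $2^{-T}\le\epsilon$.

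The cost is a polynomial times the number of committees per stage. With $c_2:=16/\theta^2$, the parameters (3) give
$$(1+t)^{2B}\le\Big(1+\frac{c_2\kappa}W\Big)^{2B}\Big(1+\frac{c_2}B\Big)^{2B}\le e^{2c_2}\Big(1+\frac\kappa W\Big)^{2c_2B}.$$
The low-dimensional variant has $(1+t)^{2B}\le(1+p/B)^{4B}$. The exhaustive variant has at most $(eW/B)^B\le(1+W/B)^{2B}$ committees. These are the three claimed bounds. ∎
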